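# The Logarithmic Cost of Extending a Smooth Convex Function from a Convex Body in Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function with $k$-Lipschitz gradient on a bounded convex body of a Hilbert space is shown to have a convex extension whose gradient has modulus of continuity $\frac k2h(\Lambda(h)+8)$. Here $\Lambda(h)$ is a logarithmic quantity determined by the slices of the body. In dimension at least two the constant $\frac12$ is optimal, and every proper convex body carries such a function with no convex extension whose gradient is locally Lipschitz. For $\alpha$-Hölder gradients on the unit ball of an infinite-dimensional $L_p$ space, $1<p<\infty$, the optimal order is $h^\alpha\log(1/h)$ if $\alpha\le p-1$, and $h^{p-1}$ otherwise. For $\mu$-strongly convex functions in Hilbert spaces of dimension at least two, the worst-case Lipschitz constant of the extended gradient is $\frac k4\log(k/\mu)+O(k)$.

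## 1. Introduction

Let $E$ be a real Banach space. A *convex body* is a closed convex set $C\subset E$ with nonempty interior. For $k>0$ and $0<\alpha\le1$ we use the following terms.

1. $\mathcal F_k^\alpha(C)$ is the class of continuous convex functions $\phi:C\to\mathbb R$ that are Fréchet differentiable in the interior and satisfy $\|\nabla\phi(x)-\nabla\phi(y)\|\le k\|x-y\|^\alpha$ there. The gradient is extended to $C$ by continuity. We write $\mathcal F_k(C)$ when $\alpha=1$, and $\mathcal F^\alpha(C)$ for the union over $k$.
2. A *smooth convex extension* of $\phi$ is a Fréchet differentiable convex function $\Phi:E\to\mathbb R$ with $\Phi|_C=\phi$. Its gradient is continuous, so it agrees with $\nabla\phi$ on $C$.
3. The *tangent function* at $x$ is $\ell_x(z)=\phi(x)+\langle\nabla\phi(x),z-x\rangle$, and the *remainder* is $D_\phi(y,x)=\phi(y)-\ell_x(y)$.

Building on Tian and Jiang [1], Ali, Adam and Ibrahim [2] proposed a cyclic method for split variational inequalities that contains the steps

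$$y_n=J^{-1}\big(Jx_n-\gamma A^*J_2(I-T_{[n]})Ax_n\big),\qquad t_n=\Pi_CJ^{-1}(Jy_n-\lambda fy_n).\tag{1}$$

Their map $f$ is defined only on $C$. Unlike in [1], however, $y_n$ is not projected onto $C$ before $f$ is evaluated. In their applications to minimization, where $f$ is a gradient, the objective is assumed to be convex and smooth on the whole space. Since the problem involves only its values on the constraint set, one may ask whether this assumption loses any generality.

Azagra and Mudarra [3] proved that a $C^1$ convex function on a compact convex body in $\mathbb R^n$ has a $C^1$ convex extension; see [4] for sharp control of the Lipschitz constant of the extended function. For Lipschitz gradients there is the following criterion, a special case of a theorem of Azagra, Le Gruyer and Mudarra. For finite sets it is due to Taylor, Hendrickx and Glineur [5].

**Theorem 1** (see [6]). *Let $C$ be a convex body in a Hilbert space. A function $\phi\in\mathcal F_k(C)$ has a convex extension with $M$-Lipschitz gradient if and only if*

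$$D_\phi(y,x)\ge\frac1{2M}\|\nabla\phi(y)-\nabla\phi(x)\|^2\quad\text{for all }x,y\in C.\tag{2}$$

Drori [7] showed by an example that (2) can fail with $M=k$. That example does not decide whether a larger constant always suffices. For quasiconvex functions, related questions are studied by De Bernardi and Veselý [8].

**Remark 1.** This leaves three questions.

- **Q1.** Does every $\phi\in\mathcal F_k(C)$ satisfy (2) for some $M$?
- **Q2.** If not, what is the best modulus of continuity of the extended gradient, and how does it depend on the body and the space?
- **Q3.** What does extension cost for strongly convex functions?

We answer Q1 negatively for every proper convex body in dimension at least two (Theorem 4). We answer Q2 for bounded bodies in Hilbert space, with the exact leading constant (Theorem 2), and for Hölder gradients on the unit balls of infinite-dimensional $L_p$ spaces (Theorems 3–5). Theorem 6 answers Q3 in Hilbert space up to an additive $O(k)$.

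The extension formula we use comes from [6], and the idea of chaining local inequalities along a segment appears in [7]. The new ingredients are sharp logarithmic substitutes for (2) and the examples that match them.

## 2. Preliminaries

For $\phi\in\mathcal F_k^\alpha(C)$ and $x,y,z\in C$ we have

$$0\le D_\phi(y,x)\le\frac{k}{1+\alpha}\|y-x\|^{1+\alpha},\tag{3}$$

$$D_\phi(z,x)=D_\phi(z,y)+D_\phi(y,x)+\langle\nabla\phi(y)-\nabla\phi(x),z-y\rangle.\tag{4}$$

Every smooth convex extension $\Phi$ majorizes $\ell_x$. Hence, for $x,y\in C$ and $z\in E$,

$$D_\Phi(z,y)\ge\ell_x(z)-\ell_y(z)=\langle\nabla\phi(x)-\nabla\phi(y),z-y\rangle-D_\phi(y,x).\tag{5}$$

**Definition 1.** For $h\ge0$, put

$$\Delta_\phi(h)=\sup_{x,y\in C}\big\{h\|\nabla\phi(y)-\nabla\phi(x)\|-D_\phi(y,x)\big\}.$$

**Definition 2.** Let $C$ be a bounded convex body and $h>0$. A *slice of depth $h$* is a set $\{x\in C:\langle n,x\rangle\ge\sup_Cn-h\}$, where $n\in E^*$ and $\|n\|=1$. Let $\kappa(h)>0$ be the supremum of the diameters of these slices, and put

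$$\Lambda(h)=\log\big(1+\kappa(h)/h\big).$$

**Lemma 1.** *The function $\kappa$ is nondecreasing, and $\kappa(h)/h$ is nonincreasing. Consequently,*

$$\Lambda(t)\le\Lambda(h)+\log^+(h/t)\qquad(t,h>0).\tag{6}$$

*If $a,b\in C$ and $\|a-b\|>\kappa(2h)$, then $C$ contains the closed ball of radius $h$ about $(a+b)/2$.*

*Proof.* Monotonicity of $\kappa$ is clear. Let $0<\lambda'<\lambda<1$. Apply a homothety of ratio $\lambda'$ centred at a point of $C$ where $n$ is nearly maximal. It maps the slice of depth $h$ into the slice of depth $\lambda h$. Letting $\lambda'\to\lambda$ gives $\kappa(\lambda h)\ge\lambda\kappa(h)$, and (6) follows.

If the ball is not contained in $C$, separation gives a unit functional $n$ with $\langle n,(a+b)/2\rangle\ge\sup_Cn-h$. Then $a$ and $b$ lie in one slice of depth $2h$, a contradiction. □

**Lemma 2** (see [9]). *If $E$ is $q$-uniformly smooth, $1<q\le2$, there is a constant $d_q$ such that*

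$$\|w+v\|^q+\|w-v\|^q\le2\|w\|^q+2d_q\|v\|^q\qquad(w,v\in E).$$

In Hilbert space one may take $d_2=1$, and $L_p$ is $\min\{p,2\}$-uniformly smooth for $1<p<\infty$. Taking $w=0$ shows that $d_q\ge1$. Thus the condition $d_2\in(0,1)$ in [2] cannot hold in a nonzero space (compare [10]). We do not use the convergence theorems of [2].

The next lemma is the convex envelope construction of [6], which draws on [11]. We include the proof because the constants matter.

**Lemma 3.** *Let $E$ be $q$-uniformly smooth and $\phi\in\mathcal F^\alpha(C)$. Suppose that $\Delta_\phi\le\sigma$, where $\sigma(t)=\theta(t^q)$ and $\theta$ is concave and nondecreasing with $\theta(0)=0$. Suppose also that*

$$\bar\sigma(h):=d_q\sum_{j\ge1}2^j\sigma(2^{-j}h)<\infty\qquad(h>0).$$

*Then $\phi$ has a smooth convex extension $\Phi$ such that, whenever $\|z'-z\|=h>0$,*

$$D_\Phi(z',z)\le\bar\sigma(h),\qquad\|\nabla\Phi(z')-\nabla\Phi(z)\|\le2\bar\sigma(h)/h.$$

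*Proof.* Define

$$\Phi(z)=\inf\sum_i\lambda_i\big[\ell_{y_i}(z_i)+\sigma(\|z_i-y_i\|)\big],$$

where the infimum is over finite convex combinations $z=\sum\lambda_iz_i$ and points $y_i\in C$. By the identity in (5), $\ell_x\le\ell_y+\sigma(\|\cdot-y\|)$ for all $x,y\in C$. Therefore

$$\ell_x\le\Phi\le\ell_x+\sigma(\|\cdot-x\|)\qquad(x\in C).$$

So $\Phi$ is a continuous convex extension of $\phi$.

Lemma 2, together with the concavity and subadditivity of $\theta$, gives

$$\sigma(\|w+v\|)+\sigma(\|w-v\|)\le2\theta(\|w\|^q+d_q\|v\|^q)\le2\sigma(\|w\|)+2d_q\sigma(\|v\|).$$

Translating all the $z_i$ by $\pm v$, we obtain

$$\Phi(z+v)+\Phi(z-v)-2\Phi(z)\le2d_q\sigma(\|v\|).$$

Convergence of the series implies $\sigma(t)=o(t)$, so $\Phi$ is Fréchet differentiable. The last inequality, applied at $z+v/2$, reads

$$D_\Phi(z+v,z)\le2D_\Phi(z+v/2,z)+2d_q\sigma(\|v\|/2).$$

Iterating it proves the first estimate. Finally, for any unit vector $u$, (4) gives

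$$0\le D_\Phi(z'-hu,z)\le2\bar\sigma(h)-h\langle\nabla\Phi(z')-\nabla\Phi(z),u\rangle,$$

which proves the second. □

**Lemma 4.** *Let $\dim E\ge2$, and let $C\ne E$ be a convex body. There are $y\in\partial C$, vectors $e,v$, and continuous affine functions $t,d$ on $E$ such that $d\ge0$ on $C$,*

$$t(y+ae+bv)=a,\qquad d(y+ae+bv)=b\qquad(a,b\in\mathbb R),$$

*and $y+re+r^2v\in C$ for $0\le r\le1$.*

*Proof.* Take an affine plane through an interior point $w$ and a point outside $C$, and give it a Euclidean structure. The largest disc in this plane that is centred at $w$ and contained in $C$ meets $\partial C$ at a point $y$. Choose a supporting affine function $d\ge0$ with $d(y)=0$ and $d(w)=1$. It vanishes on the tangent to the disc at $y$.

Let $v=w-y$, and let $e$ be a tangent vector of the same Euclidean length. The disc is $\{y+ae+bv:a^2+(b-1)^2\le1\}$, so it contains $y+re+r^2v$. The Hahn–Banach theorem supplies $t$. □

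The logarithmic examples are built from the following function. For $0<a<1$, $X\in\mathbb R$ and $Y>0$, put

$$\Psi_a(X,Y)=\int_a^1\frac{(Y-cX)_+}{c(1+c^2)}\,dc,\qquad I(a)=\int_a^1\frac{dc}{c(1+c^2)}=\frac12\log\frac{1+a^2}{2a^2}.$$

**Lemma 5.** *The function $\Psi_a$ is convex and has a locally Lipschitz gradient. In the Euclidean norm it has the following properties.*

1. *Where $Y\le aX$, both $\Psi_a$ and its gradient vanish. Where $Y\ge X$, it coincides with one linear function, whose value at $(0,Y)$ is $I(a)Y$.*
2. *In the sector $aX<Y<X$, its Hessian has norm $1/Y$.*
3. *$\|\nabla\Psi_a\|\le\log(1/a)$.*
4. *If $P,P'$ lie in $\{Y\ge b\}$, where $b>0$, and $\|P-P'\|=h$, then $\|\nabla\Psi_a(P)-\nabla\Psi_a(P')\|\le3\log(1+h/b)$.*

*Proof.* The integrand is convex in $(X,Y)$, and

$$\nabla\Psi_a(X,Y)=\int_a^{c^*}\frac{(-c,1)}{c(1+c^2)}\,dc,\qquad c^*=\max\Big\{a,\frac{Y}{\max\{X,Y\}}\Big\}.$$

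This gives the regularity and assertions 1 and 3. In the sector, with $c=Y/X$, the Hessian is

$$\frac{(-c,1)\otimes(-c,1)}{c(1+c^2)X},$$

whose norm is $1/(cX)=1/Y$.

For assertion 4, move vertically upward by $h$ from both points, and join the raised points by a segment. Integrating the bound $1/Y$ along this path gives at most $2\log(1+h/b)+h/(b+h)\le3\log(1+h/b)$. □

**Lemma 6.** *Let $C$ be a convex body in a Hilbert space, and let $y\in C$ maximize $\langle n,\cdot\rangle$ on $C$, where $\|n\|=1$. Suppose that $h>0$ and $x\in C$ satisfy $\langle n,y-x\rangle\le h$ and $r:=\|x-y\|\ge3h$. Then there is $\psi\in\mathcal F_1(C)$ whose tangent functions satisfy*

$$\ell_x(y+hn)-\ell_y(y+hn)\ge\frac{h^2}4\log\frac r{3h}.$$

*Proof.* Write the component of $x-y$ orthogonal to $n$ as $r'e$, where $\|e\|=1$ and $r'\ge\sqrt8\,r/3$. Put $a=3h/(2r')<1$ and

$$\psi(z)=\frac h2\,\Psi_a\Big(\langle e,z-y\rangle,\ \langle n,y-z\rangle+\frac h2\Big).$$

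The second argument is at least $h/2$ on $C$, so Lemma 5 gives $\psi\in\mathcal F_1(C)$. At $x$ the arguments satisfy $Y\le aX$, so $\ell_x=0$. At $y$ they equal $(0,h/2)$, so $\ell_y(y+hn)=-h^2I(a)/4$. Finally,

$$I(a)\ge\log\frac1{\sqrt2\,a}\ge\log\frac r{3h}.\qquad\square$$

## 3. Main Results

**Theorem 2.** *Let $C$ be a bounded convex body in a real Hilbert space $H$.*

*(a) Every $\phi\in\mathcal F_k(C)$ has a smooth convex extension $\Phi$ such that, for all $z,z'\in H$ with $\|z'-z\|=h>0$,*

$$D_\Phi(z',z)\le\frac k4h^2\big(\Lambda(h)+8\big),\qquad\|\nabla\Phi(z')-\nabla\Phi(z)\|\le\frac k2h\big(\Lambda(h)+8\big).\tag{7}$$

*(b) For every $h>0$ there are $\phi\in\mathcal F_k(C)$, $y\in C$ and $z\in H$ with $\|z-y\|=h$ such that every smooth convex extension of $\phi$ satisfies*

$$D_\Phi(z,y)\ge\frac k4h^2\big(\Lambda(h)-3\big).\tag{8}$$

*Proof.* Dividing by $k$, we may assume $k=1$. The argument has four steps.

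*Step 1. For $x,y\in C$, $r=\|x-y\|$ and $h>0$,*

$$h\|\nabla\phi(y)-\nabla\phi(x)\|-D_\phi(y,x)\le\frac38h^2+\frac14h^2\log^+\frac{2r}h.\tag{9}$$

By continuity, we may take $x$ and $y$ to be distinct interior points. Let $a,b\in[x,y]$ be close to each other, and put $v=\nabla\phi(b)-\nabla\phi(a)$. Then $b-v\in C$, and (3) and (4) give

$$0\le D_\phi(b-v,a)\le D_\phi(b,a)-\tfrac12\|v\|^2.$$

Adding the inequality with $a$ and $b$ interchanged yields $\|v\|^2\le\langle v,b-a\rangle$.

Put $e=(y-x)/r$. The Lipschitz curve $G(s)=\nabla\phi(y-se)$, $0\le s\le r$, is differentiable almost everywhere. By the preceding inequality, $V=-G'$ satisfies

$$\|V\|^2\le\langle V,e\rangle,\qquad\|V\|\le1.\tag{10}$$

Moreover,

$$D_\phi(y,x)=\int_0^r\langle G(s)-G(r),e\rangle\,ds=\int_0^rs\langle V(s),e\rangle\,ds.$$

So the left side of (9) is at most

$$\int_0^r\big(h\|V(s)\|-s\langle V(s),e\rangle\big)\,ds.\tag{11}$$

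By (10), the integrand is at most $h-s$ for $s\le h/2$, and at most $h^2/(4s)$ for $s\ge h/2$. Integrating proves (9). This step did not use the boundedness of $C$.

*Step 2. We have $\Delta_\phi(h)\le\frac14h^2(\Lambda(h)+5)$.*

Put $\rho=\kappa(2h)\le2\kappa(h)$. If $\|x-y\|\le2\rho$, then (9) gives the bound $\frac14h^2(\Lambda(h)+\frac32+\log8)$.

Otherwise, let $x'\in[x,y]$ satisfy $\|x'-y\|=\rho$. This point is the midpoint of a segment in $C$ of length $2\rho$. By Lemma 1, $C$ contains the ball of radius $h$ about $x'$. Using (3) and (4) in $D_\phi(x'-hu,x)\ge0$, for all unit vectors $u$, we get

$$h\|\nabla\phi(x')-\nabla\phi(x)\|-D_\phi(x',x)\le\tfrac12h^2.$$

Since $y-x'$ is a positive multiple of $x'-x$, (4) and the monotonicity of the gradient give

$$D_\phi(y,x)\ge D_\phi(y,x')+D_\phi(x',x).$$

Combining these inequalities with (9) for the pair $x',y$ gives the bound $\frac14h^2(\Lambda(h)+\frac72+\log4)$. Both constants are below $5$.

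*Step 3. Proof of (a).*

Define

$$\sigma(t)=\frac14\inf_{h>0}\big[(\Lambda(h)+5)t^2+h^2\big].$$

This is a concave nondecreasing function of $t^2$ that vanishes at $0$. By Step 2, (6) and the inequality $t^2\log^+(h/t)\le h^2$, we have $\Delta_\phi\le\sigma$. Also $\sigma(t)\le\frac14t^2(\Lambda(t)+6)$. Using (6) again,

$$\bar\sigma(h)\le\frac{h^2}4\sum_{j\ge1}2^{-j}\big(\Lambda(h)+6+j\log2\big)\le\frac{h^2}4\big(\Lambda(h)+8\big).$$

Lemma 3, with $q=2$ and $d_2=1$, gives (7).

*Step 4. Proof of (b).*

If $\kappa(h)<9h$, the right side of (8) is negative, and there is nothing to prove. Otherwise, choose a slice of depth $h$ containing two points at distance at least $\frac23\kappa(h)$. Its functional $n$ attains its maximum on $C$ at some point $y$. One of the two points, say $x$, satisfies $\|x-y\|\ge\kappa(h)/3\ge3h$. Take $\phi=\psi$ from Lemma 6. By (5),

$$D_\Phi(y+hn,y)\ge\frac{h^2}4\log\frac{\kappa(h)}{9h}\ge\frac{h^2}4\big(\Lambda(h)-\log10\big).\qquad\square$$

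**Corollary 1.** *Let $C$ be a bounded convex body in $H$, with $\dim H\ge2$. The factor $\frac12$ in the gradient estimate of (7) cannot be lowered, even if $8$ is replaced by a larger constant depending on $C$. As $h\to0$, that estimate is asymptotic to $\frac k4h\log(1/h)$ if $C$ is a ball, and to $\frac k2h\log(1/h)$ if $\partial C$ contains a segment.*

*Proof.* Lemma 4 shows that $\kappa(h)$ is at least a constant multiple of $\sqrt h$ for small $h$. Hence $\Lambda(h)\to\infty$. A gradient bound $ckh(\Lambda(h)+K)$, valid for all small $h$, integrates by (6) to

$$D_\Phi(z,y)\le\tfrac12ckh^2\big(\Lambda(h)+K+\tfrac12\big),\qquad h=\|z-y\|.$$

Comparison with (8) gives $c\ge\frac12$.

For the unit ball, $\kappa(h)=2\sqrt{2h-h^2}$ when $h\le1$. If $\partial C$ contains a segment, then $\kappa(h)$ lies between the length of that segment and $\operatorname{diam}C$. □

For Hölder gradients the differential inequality (10) is not available. We replace it by a dyadic argument that uses an interior ball.

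**Theorem 3.** *Let $E$ be $q$-uniformly smooth, $1<q\le2$, let $C$ be a bounded convex body, and let $0<\alpha\le1$. There is $K=K(E,C,q,\alpha)$ such that every $\phi\in\mathcal F_k^\alpha(C)$ has a smooth convex extension satisfying, for $\|z'-z\|=h>0$,*

$$\|\nabla\Phi(z')-\nabla\Phi(z)\|\le\begin{cases}Kk\,h^\alpha\log(e+1/h),&\alpha\le q-1,\\ Kk\,h^{q-1},&\alpha>q-1.\end{cases}$$

*Proof.* Assume $k=1$, and let $K$ denote constants depending only on $E,C,q,\alpha$. Let $R=\operatorname{diam}C$, and let $C$ contain a ball of radius $\rho$.

*Step 1. For $a,b\in C$, $v=\nabla\phi(b)-\nabla\phi(a)$ and $0<h\le\rho$,*

$$h\|v\|\le\langle v,b-a\rangle+Kh^{1+\alpha}.\tag{12}$$

Put $\lambda=h/(2\rho)$, and take $w,w'\in C$. Apply (3) and (4) to the inequalities $D_\phi(b+\lambda(w-b),a)\ge0$ and $D_\phi(a+\lambda(w'-a),b)\ge0$. This gives

$$\lambda\langle v,b-w\rangle\le D_\phi(b,a)+(\lambda R)^{1+\alpha},\qquad\lambda\langle v,w'-a\rangle\le D_\phi(a,b)+(\lambda R)^{1+\alpha}.$$

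Add these, and use $D_\phi(b,a)+D_\phi(a,b)=\langle v,b-a\rangle\ge0$. The result is

$$\lambda\langle v,w'-w\rangle\le\langle v,b-a\rangle+2(\lambda R)^{1+\alpha}.$$

Taking the supremum over $w,w'$ in the interior ball proves (12).

*Step 2. We have $\Delta_\phi(h)\le Kh^{1+\alpha}\log(e+1/h)$.*

Given $x,y\in C$, put $x_j=y+2^{-j}(x-y)$ and

$$\varepsilon_j=\langle\nabla\phi(x_{j+1})-\nabla\phi(x_j),x_{j+1}-x_j\rangle.$$

Since $y-x_{j+1}=x_{j+1}-x_j$, (4) gives $D_\phi(y,x_j)\ge D_\phi(y,x_{j+1})+\varepsilon_j$. Thus $\sum_{j\ge0}\varepsilon_j\le D_\phi(y,x)$.

For $h\le\rho$, take $N=\lceil\log_2(R/h)\rceil$, so that $\|x_N-y\|\le h$. Summing (12) over the first $N$ pairs $x_j,x_{j+1}$ gives

$$h\|\nabla\phi(y)-\nabla\phi(x)\|\le D_\phi(y,x)+(KN+1)h^{1+\alpha}.$$

For $h>\rho$, the trivial bound $\Delta_\phi(h)\le hR^\alpha$ suffices.

*Step 3. Construction of the extension.*

If $\alpha>q-1$, Step 2 for $h\le1$ and the trivial bound for $h\ge1$ give $\Delta_\phi(h)\le Kh^q$. Lemma 3 then applies with $\sigma(h)=Kh^q$.

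If $\alpha\le q-1$, define $\theta_0$ by $\theta_0(h^q)=Kh^{1+\alpha}\log(e+1/h)$. Then $\theta_0$ is nondecreasing and $\theta_0(\tau)/\tau$ is nonincreasing. Therefore

$$\theta(\tau)=\inf_{s>0}\theta_0(s)(1+\tau/s)$$

is concave and satisfies $\theta_0\le\theta\le2\theta_0$. For this $\theta$,

$$\bar\sigma(h)\le Kh^{1+\alpha}\sum_{j\ge1}2^{-j\alpha}\big(\log(e+1/h)+j\big),$$

and Lemma 3 finishes the proof. □

The example in Theorem 2(b) depends on $h$. We now show that a single function forces the logarithm, whatever the shape of the body.

**Theorem 4.** *Let $E$ be a real Banach space with $\dim E\ge2$, let $C\ne E$ be a convex body, and let $0<\alpha\le1$. There are $\phi\in\mathcal F^\alpha(C)$ and $y\in\partial C$ such that every smooth convex extension of $\phi$ satisfies*

$$\limsup_{z\to y}\frac{\|\nabla\Phi(z)-\nabla\Phi(y)\|}{\|z-y\|^\alpha\log(1/\|z-y\|)}>0.\tag{13}$$

*Proof.* Put $r_1=\frac14$, $r_{j+1}=r_j^{4/\alpha}$ and $\delta_j=r_j^2$. On the half-plane $\{(t,d):d\ge0\}$, define

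$$\psi_j(t,d)=\delta_j^\alpha\,\Psi_{2r_j}(t,d+\delta_j),\qquad\psi=\sum_{j\ge1}\psi_j.$$

By Lemma 5, $\|\nabla\psi_j\|\le r_j^\alpha/\alpha$, and hence

$$\sum_{i>j}\sup\|\nabla\psi_i\|\le2r_j^4/\alpha.\tag{14}$$

The values $\psi_j(0,0)$ are also summable. So $\psi$ is convex and continuously differentiable.

*Step 1. The gradient of $\psi$ is $\alpha$-Hölder.*

Suppose first that $\alpha<1$. For two points at distance $h$, Lemma 5 bounds the difference of the gradients by

$$3h^\alpha\sum_ju_j^\alpha\log(1+1/u_j),\qquad u_j=\delta_j/h.$$

Each summand is at most a constant times $\min\{u_j^{\alpha/2},u_j^{\alpha-1}\}$, and $u_{j+1}\le u_j/2$. The sum is therefore bounded independently of $h$.

Now let $\alpha=1$. The Hessian of $\psi_j$ has norm $\delta_j/(d+\delta_j)$ in the sector $2r_jt<d+\delta_j<t$, and it vanishes outside the closure of that sector. At a given point, the indices with $\delta_j\le d$ contribute at most $\sum_{\delta_j\le d}\delta_j/d\le2$. An index with $\delta_j>d$ contributes only if $r_j^2<t<r_j$. These intervals are disjoint, so there is at most one such index. Thus every partial sum has a $3$-Lipschitz gradient, and so does $\psi$.

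*Step 2. The lower bound.*

Take $y,e,v,t,d$ from Lemma 4, and put $\phi(z)=\psi(t(z),d(z))$. Then $\phi\in\mathcal F^\alpha(C)$. Let

$$x_j=y+r_je+\delta_jv\in C,\qquad z_j=y-2\delta_jv.$$

The quantity $\ell_{x_j}(z_j)-\ell_y(z_j)$ is linear in the function, so we compute it term by term.

- For $i<j$ we have $r_j\le\delta_i$. Both $(r_j,\delta_j)$ and $(0,0)$ lie in the region where $\psi_i$ is one affine function, so the contribution is $0$.
- For $i=j$, the tangent function at $(r_j,\delta_j)$ vanishes. The one at $(0,0)$ takes the value $-\delta_j^{1+\alpha}I(2r_j)$ at $(0,-2\delta_j)$. The contribution is $\delta_j^{1+\alpha}I(2r_j)$.
- The triangle with vertices $(0,0)$, $(r_j,\delta_j)$ and $(0,-2\delta_j)$ has perimeter at most $4r_j$. By (14), the indices $i>j$ contribute at most $8r_j^5/\alpha$ in absolute value.

Since $\delta_j^{1+\alpha}\ge r_j^4$, (5) gives

$$D_\Phi(z_j,y)\ge\big(\tfrac12-o(1)\big)\,\delta_j^{1+\alpha}\log(1/\delta_j).$$

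If (13) failed, integration along $[y,z_j]$ would give $D_\Phi(z_j,y)=o(\delta_j^{1+\alpha}\log(1/\delta_j))$, a contradiction. □

**Theorem 5.** *Let $B$ be the closed unit ball of an infinite-dimensional space $L_p$, $1<p<\infty$, and let $0<\alpha\le1$. Put*

$$\omega(h)=\begin{cases}h^\alpha\log(1/h),&\alpha\le p-1,\\ h^{p-1},&\alpha>p-1.\end{cases}$$

*Every $\phi\in\mathcal F^\alpha(B)$ has a smooth convex extension whose gradient has modulus of continuity $O(\omega(h))$ as $h\to0$. Some $\phi\in\mathcal F^\alpha(B)$ has no smooth convex extension whose gradient has modulus $o(\omega(h))$ on $2B$.*

*Proof.* The first assertion is Theorem 3 with $q=\min\{p,2\}$. If $\alpha\le p-1$, the second follows from Theorem 4. It remains to treat $\alpha>p-1$, in which case $p<2$.

Choose unit vectors $u_1,u_2,\dots,v_1,v_2,\dots$ with pairwise disjoint supports. Let $(x_j)$ enumerate all the unit vectors $N^{-1/p}\sum_{i\le N}\pm u_i$, $N\ge1$. Let $J$ be the duality map, which preserves supports. Put $\eta=\frac12(2^{-1}-2^{-p})$ and

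$$\phi(z)=\sum_j\big(\langle Jx_j+Jv_j,z\rangle-1-\eta\big)_+^2\qquad(z\in B).$$

The $j$th term is nonzero only if $\langle Jv_j,z\rangle>\eta$. Since $\sum_j|\langle Jv_j,z\rangle|^p\le1$, the sum is locally finite on $B$, with at most $\eta^{-p}$ nonzero terms at each point. Each term has an $8$-Lipschitz gradient. Hence $\nabla\phi$ is $16\eta^{-p}$-Lipschitz on $B$, and $\phi\in\mathcal F^\alpha(B)$.

The point $a_j=(1-2^{-p})x_j+\frac12v_j$ belongs to $B$, and only the $j$th term is nonzero there. Every smooth convex extension therefore satisfies

$$\Phi(2x_j)\ge\ell_{a_j}(2x_j)=\eta^2+2\eta(1-2\eta)\ge\eta^2,\qquad\Phi(0)=0.$$

We now average over signs, as in the classical proof that smoothness implies type. Let $\omega_\Phi$ be the modulus of continuity of $\nabla\Phi$ on $2B$. Put $h=2N^{-1/p}$ and $S_i=h\sum_{l\le i}\epsilon_lu_l$, where the $\epsilon_l$ are independent random signs. The linear terms have mean zero, so

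$$\eta^2\le\mathbb E\,\Phi(S_N)=\sum_{i=1}^N\mathbb E\,D_\Phi(S_i,S_{i-1})\le Nh\,\omega_\Phi(h).$$

Thus $\omega_\Phi(h)\ge2^{-p}\eta^2h^{p-1}$ along a sequence $h\to0$. □

## 4. Application to Constrained Convex Minimization Problem

In a Hilbert space, $\phi$ is *$\mu$-strongly convex* if $\phi-\frac\mu2\|\cdot\|^2$ is convex. For such objectives the gradient of the extension can be Lipschitz, and the logarithm moves into the condition number.

**Theorem 6.** *Let $C$ be a convex body, possibly unbounded, in a real Hilbert space $H$, and let $0<\mu\le k$.*

*(a) Every $\mu$-strongly convex $\phi\in\mathcal F_k(C)$ has a $\frac\mu2$-strongly convex extension to $H$ whose gradient is Lipschitz with constant at most $k\big(\frac14\log\frac k\mu+2\big)$.*

*(b) If $\dim H\ge2$ and $C\ne H$, there is a $\mu$-strongly convex $\phi\in\mathcal F_k(C)$ such that every convex extension with $M$-Lipschitz gradient has $M\ge k\big(\frac14\log\frac k\mu-5\big)$.*

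*Proof.* Assume $k=1$.

(a) Put $\nu=\mu/2$ and $\phi_0=\phi-\frac\nu2\|\cdot\|^2$. If $\langle v,u\rangle\ge\mu\|u\|^2$, then $\|v-\nu u\|\le\|v\|$. So $\phi_0\in\mathcal F_1(C)$, and $\phi_0$ is $\nu$-strongly convex.

For $\phi_0$, the function $V$ in (10) also satisfies $\langle V,e\rangle\ge\nu$. Taking the geometric mean of the two lower bounds gives $\langle V,e\rangle\ge\sqrt\nu\|V\|$. The integrand in (11) is therefore nonpositive for $s\ge h/\sqrt\nu$. Hence

$$\Delta_{\phi_0}(h)\le\tfrac12M_0h^2,\qquad M_0=\tfrac34+\tfrac12\log(2/\sqrt\nu).$$

Lemma 3 gives a convex extension of $\phi_0$ with $M_0$-Lipschitz gradient. Add $\frac\nu2\|\cdot\|^2$ to it, and note that $M_0+\nu\le\frac14\log(1/\mu)+2$.

(b) We may assume $\mu\le1/9$, since otherwise the bound is negative. Take $y$ from Lemma 4, with the corresponding outward unit normal $n$. Put

$$x=y+se+s^2v,\qquad r=\|x-y\|,\qquad h=r\sqrt\mu.$$

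For small $s>0$ we have $\langle n,y-x\rangle\le h$, and $r\ge3h$. With $\psi$ from Lemma 6, define

$$\phi=(1-\mu)\psi+\tfrac\mu2\|\cdot-y\|^2.$$

This function is $\mu$-strongly convex and lies in $\mathcal F_1(C)$. At $z=y+hn$, the quadratic term contributes at least $-\frac\mu2(r+h)^2\ge-2h^2$ to $\ell_x(z)-\ell_y(z)$. By (5),

$$\frac M2h^2\ge(1-\mu)\frac{h^2}4\log\frac1{3\sqrt\mu}-2h^2.$$

Since $\mu\log(1/\mu)\le1/e$, the assertion follows. □

## 5. Application to Split Minimization Problem

The split minimization problem asks for a minimizer $z$ of $\phi_1$ on $C$ such that $Az$ minimizes $\phi_2$ on $Q$. In [2, Theorem 6], both objectives are convex and have Lipschitz gradients on the whole space. By Theorem 4, this is strictly stronger than the same hypothesis on $C$ and $Q$ alone, whenever one of them is a proper convex body of dimension at least two. On bounded bodies, each objective can still be approximated at logarithmic cost.

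**Corollary 2.** *Let $C$ be a convex body of diameter $R<\infty$ in a real Hilbert space $H$. Let $\phi\in\mathcal F_k(C)$ and $0<\varepsilon\le kR^2/2$. There is a convex function $\Phi:H\to\mathbb R$ with $0\le\Phi-\phi\le\varepsilon$ on $C$ whose gradient is Lipschitz with constant at most $\frac k2\log(kR^2/\varepsilon)+4k$.*

*Proof.* Fix $x_0\in C$, and put $\mu=2\varepsilon/R^2$. Apply Theorem 6(a) to $\phi+\frac\mu2\|\cdot-x_0\|^2\in\mathcal F_{2k}(C)$. □

**Remark 2.** In Hilbert space, the gradient of $\phi\in\mathcal F_k(C)$ is $\frac1k$-inverse strongly monotone on $C$ [12]. Kirszbraun's theorem, applied to $I-\frac2k\nabla\phi$, extends it to a map on $H$ with the same property. Such a map can be used to give a meaning to $fy_n$ in (1). Theorem 4 shows that, in general, no monotone Lipschitz extension of $\nabla\phi$ is a gradient.

## 6. Numerical Example

Let $C=\{(t,d)\in\mathbb R^2:d\ge0\}$ and $\phi(t,d)=\Psi_a(t,d+1)$. By Lemma 5, $\phi\in\mathcal F_1(C)$ for every $a\in(0,1)$. Take

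$$x=(1/a,0),\qquad y=(0,0),\qquad z=(0,-2).$$

Then $\ell_x=0$ and $\ell_y(z)=-I(a)$. If a convex extension has an $M$-Lipschitz gradient, then (5) gives $2M\ge I(a)$. The resulting bounds, rounded down, are as follows.

| $a$ | $10^{-2}$ | $10^{-4}$ | $10^{-8}$ | $10^{-16}$ |
|---|---|---|---|---|
| Lower bound for $M$ | 2.12 | 4.43 | 9.03 | 18.24 |

In every case the gradient is $1$-Lipschitz on $C$. The curvature of $\phi$ is spread over a fan of rays that diverge inside $C$ and meet at the exterior point $(0,-1)$.
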